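# What Accurate Energy Sharing Must Disclose: A Lower Bound and a Matching Bidding Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the energy sharing game of Chen et al., smart meters hold the cost data and exchange only bids and prices with a platform. The equilibrium bids generally leave a prosumer's quadratic cost coefficient undetermined, but the intermediate bids reveal it. We determine how much of this disclosure is avoidable. Leakage is measured by the largest Kullback–Leibler divergence between the platform's views of two markets that differ in one prosumer and have the same equilibrium. We assume $N\ge3$ prosumers with quadratic costs in a fixed range, whose meters share no secrets and communicate only through the platform. Every protocol that computes the equilibrium trades with mean square error $\epsilon$ has leakage at least $(\alpha_1\log(1/\epsilon)-\alpha_2)/N$, for positive constants $\alpha_1,\alpha_2$. Bidding with geometrically decaying noise matches this order when $\epsilon$ is below both $1/N$ and a fixed constant. Hence exact convergence forces infinite leakage, whereas an $O(1/N)$ efficiency guarantee requires, and is compatible with, leakage of order $(\log N)/N$.

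## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,j$; $N$ | Indices and number of prosumers |
| $c_i,d_i,D_i$ | Cost coefficients and required load reduction |
| $a$ | Price sensitivity in the clearing rule |
| $b_i,q_i,\lambda$ | Bid, purchased energy and price |
| $\theta_i,s_i$ | Zero-trade price and slope of a demand line |
| $h_t$ | First $t$ messages of a protocol |
| $\epsilon,\rho$ | Error and leakage |
| $\mathrm{KL},\mathrm{TV}$ | Kullback–Leibler divergence, total variation distance |
| $\mathsf H,\mathsf I$ | Entropy and mutual information, in nats |

## I. Introduction

Local energy markets ask households and small firms to trade through a platform that they may not wish to trust with their costs. Chen et al. [1] proposed a market in which each prosumer bids one number. They proved that its Nash equilibrium is unique, leaves nobody worse off, and has an excess cost of $O(1/N)$ per prosumer. The equilibrium is sought by repeated bidding, and both [1] and its sequel [2] regard this process as private because cost data stay inside the meters.

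The equilibrium does conceal something. It shows one point of each prosumer's demand line and leaves the slope open. However, two best responses at different prices determine the whole line. The question is whether some other process can reach the equilibrium without this additional disclosure. Earlier work falls into three groups.

**Privacy for all changes of one participant's data.** Differential privacy has been applied to distributed optimization [3], consensus [4] and call auctions [5]. Lower bounds such as those in [4], [5] use the fact that neighboring inputs require different outputs. They do not constrain inputs with the same equilibrium.

**Privacy for changes that preserve the outcome.** He et al. [6] introduced output constrained differential privacy, which compares only neighboring inputs with equal outputs, and applied it to record linkage. We adopt their notion of neighbors. Wang and Nedić [7] combine exact convergence with a finite privacy budget when neighboring costs have the same gradient throughout a neighborhood of the solution. Quadratics with different curvatures never meet that condition.

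**Privacy in communication complexity.** Kushilevitz [8] characterized the finite two-party functions that can be computed with no disclosure beyond the output. Feigenbaum et al. [9] introduced quantitative versions for mechanism design, and Ada et al. [10] proved tight trade-offs between privacy and communication for Vickrey auctions. In that problem, enough communication removes the extra disclosure.

To our knowledge, no earlier result determines the disclosure beyond the outcome that is needed to clear a divisible-good market to a given accuracy. We make three contributions, for the quadratic game of [1] with $N\ge3$ and a platform that sees every message.

1) **A lower bound for every protocol.** Leakage must grow like $\log(1/\epsilon)/N$ as the error $\epsilon$ decreases. The bound allows arbitrary messages, private randomness and any number of rounds. In particular, the combination of exact convergence and finite budget in [7] cannot extend to gradients that agree only *at* the solution.

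2) **A matching protocol.** Scalar bids with decaying Gaussian noise have leakage $O(\log(N/\epsilon)/N)$. Decaying noise is a known device [3], [4]. Here the quantity to be hidden decays at the same rate, so every round has leakage $O(1/N)$.

3) **The leakage required for efficiency.** For an expected excess cost of at most $\beta/N$ per prosumer, with $\beta>0$ fixed, the least leakage is $\Theta((\log N)/N)$ as $N\to\infty$.

Section II sets up the model and Section III states the results. Sections IV and V give extensions and examples, and Section VI concludes. Proofs are in the appendices.

## II. Model of Private Bidding

### A. The Sharing Game

A *market* specifies, for each of $N\ge3$ prosumers, the data
$$(c_i,d_i,D_i)\in[\underline c,\overline c]\times[\underline d,\overline d]\times[\underline D,\overline D],$$
where $0<\underline c<\overline c$ and $\underline d<\overline d$. Prosumer $i$ buys $q_i$, produces $p_i=D_i-q_i$ at disutility $f_i(p_i)=c_ip_i^2+d_ip_i$, and pays $\lambda q_i$. For a fixed $a<0$, bids are cleared by
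$$q_i=a\lambda+b_i,\qquad \sum\nolimits_i q_i=0.\tag{1}$$
All constants below, including those in asymptotic notation, depend only on $a$ and the bounds on the data.

Put
$$\kappa=\frac1{(N-1)|a|},\qquad\theta_i=2c_iD_i+d_i,\qquad s_i=\frac1{2c_i+\kappa}.$$
By [1, Proposition 1], the Nash equilibrium is unique and is characterized by (1) and $\theta_i-2c_iq_i^*=\lambda^*+\kappa q_i^*$. Thus
$$q_i^*=s_i(\theta_i-\lambda^*),\qquad\lambda^*=\frac{\sum_i s_i\theta_i}{\sum_i s_i}.\tag{2}$$
We call $\lambda\mapsto s_i(\theta_i-\lambda)$ the *demand line* of prosumer $i$.

### B. Bidding Protocols

**Definition 1 (Protocol).** A protocol is a finite sequence of messages $M_1,\dots,M_\tau$ with values in standard Borel spaces. Each message has a prescribed sender, either the platform or a meter. Its distribution depends only on the earlier messages and, if the sender is a meter, on that meter's data. The output $\hat q\in\mathbb R^N$ is a function of the transcript $h_\tau=(M_1,\dots,M_\tau)$.

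Adaptive speaking orders are covered by allowing empty messages. Independent private coins are absorbed into the message distributions, and the platform's coins count as messages. As in [1], meters follow their prescribed algorithm.

**Definition 2 (Error).** A protocol has error at most $\epsilon$ if, in every market,
$$\frac1N\sum\nolimits_i\mathbb E(\hat q_i-q_i^*)^2\le\epsilon.$$

### C. Leakage Beyond the Equilibrium

**Definition 3 (Leakage).** Two markets are *twins* if they differ in the data of at most one prosumer and have the same $(\lambda^*,q^*)$, hence the same equilibrium bids. The leakage $\rho$ of a protocol is the supremum of $\mathrm{KL}(P\|P')$ over the transcript distributions $P,P'$ of twins.

A twin is obtained by rotating one demand line about the point $(\lambda^*,q_i^*)$. By Pinsker's inequality, transcripts of twins are within total variation distance $\sqrt{\rho/2}$. A lower bound on $\rho$ also holds for every Rényi divergence of order above one.

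**Remark 1.** In the process of [1], the best response to $\Sigma_i=\sum_{j\ne i}b_j$ is
$$b_i=\frac{\Sigma_i}{N-1}+\frac N{N-1}\cdot\frac{\theta_i-\kappa\Sigma_i}{2c_i+2\kappa}.\tag{3}$$
The platform knows $\Sigma_i$, so two rounds with different values of $\Sigma_i$ give it $c_i$ and $\theta_i$ exactly.

## III. Properties of Private Bidding

### A. Unavoidable Leakage

Our main result limits every replacement for (3).

**Proposition 1.** There are constants $\alpha_1,\alpha_2>0$ such that, for all $N\ge3$ and $\epsilon>0$, every protocol with error at most $\epsilon$ has leakage
$$\rho\ge\frac{\alpha_1\log(1/\epsilon)-\alpha_2}{N}.\tag{4}$$
This holds even if all $D_i$ are equal and public.

Appendix A contains the proof. To conceal its slope, a meter must behave almost identically for all lines through its equilibrium point. It does not know that point, because the price depends on the others. So it cannot describe its own line much more precisely than they have described theirs. At each scale of precision some meters must go first, which costs order $1/N$ per prosumer.

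The difficulty is to add these costs when a protocol may disclose digits in any order or in coded form. We use entropy at many scales, in the spirit of [11], and average over the angle of rotation, as in projection theorems [12]. The resulting $\alpha_1$ is extremely small, so (4) gives the growth rate but no useful numerical estimate.

### B. Bidding with Decaying Noise

Let $\lambda^0$ be the midpoint of the range of possible values of $\theta_i$, and let $R$ be its half-length. Set
$$\overline s=\frac1{2\underline c+\kappa},\qquad r=1-\frac{\underline c}{\overline c},\qquad\vartheta=\frac{1+r^2}2.$$
The protocol runs for rounds $t=0,\dots,T$.

**Step 1:** The platform announces $\lambda^t$.

**Step 2:** Meter $i$ bids $b_i^t=y_i^t-a\lambda^t$, where $y_i^t=s_i(\theta_i-\lambda^t)+\xi_i^t$. The $\xi_i^t$ are independent centered Gaussians with variance $N\overline s^2R^2(1-\vartheta)\vartheta^t$.

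**Step 3:** If $t<T$, the platform sets $\lambda^{t+1}=\lambda^t+\sum_iy_i^t/(N\overline s)$. If $t=T$, it clears the bids by (1).

**Proposition 2.** This protocol balances energy and payments in every run. Its error is at most $N\overline s^2R^2\vartheta^T$, and its leakage satisfies
$$\rho\le\frac{r^2}{1-r^2}\cdot\frac{T+1}N.\tag{5}$$

This is proved in Appendix B. The lines of twins differ at $\lambda^t$ by a multiple of $\lambda^t-\lambda^*$. Each meter can add noise about $\sqrt N$ times larger than this difference, because the price update averages $N$ independent noises.

### C. Optimal Trade-off and Social Efficiency

Let $\overline q$ minimize $\sum_if_i(D_i-q_i)$ subject to $\sum_iq_i=0$. For a protocol with $\sum_i\hat q_i=0$, define the *excess cost* as the supremum over markets of
$$\frac1N\sum\nolimits_i\mathbb E\big[f_i(D_i-\hat q_i)-f_i(D_i-\overline q_i)\big].$$

**Proposition 3.** Let $N\ge3$.

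1. There is a constant $\epsilon_0>0$ such that, for $0<\epsilon\le\min\{\epsilon_0,1/N\}$, the infimum of the leakage over protocols with error at most $\epsilon$ is $\Theta(\log(1/\epsilon)/N)$.
2. Suppose an infinite sequence of messages is generated as in Definition 1, and its successive outputs converge in probability to $q^*$ in every market. Then its leakage is infinite.
3. For fixed $\beta>0$, the infimum of the leakage over energy-balanced protocols with excess cost at most $\beta/N$ is $\Theta((\log N)/N)$ as $N\to\infty$.

Appendix C derives these statements. The efficiency guarantee of [1] can therefore be kept while the disclosure beyond the equilibrium vanishes in large markets, and part 3 gives the best possible rate.

## IV. Possible Extensions

1) **Price-taking prosumers.** The proofs of Propositions 1 and 2 remain valid with $\kappa=0$. They then concern the computation of a competitive equilibrium.

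2) **Nonquadratic costs.** Proposition 2 holds for twice differentiable costs with $2\underline c\le f_i''\le2\overline c$ and $|f_i'(D_i)-\lambda^0|\le R$. The demand line is replaced by the solution $y$ of $f_i'(D_i-y)=\lambda+\kappa y$. In Appendix B, $s_i$ becomes the absolute difference quotient of this function between $\lambda^t$ and $\lambda^*$.

3) **Cases not covered.** Proposition 1 does not apply to meters with shared secret keys, to computational privacy, or to approximate differential privacy with an additive failure probability. We also leave open the case $N=2$ and the factor $\log N$ between our bounds when the error is a small constant.

## V. Illustrative Examples

### A. A Pair of Twins

Take $N=3$, $a=-250$, $c_i=0.004$, $D_i=10$ and $d=(0.10,0.06,0.05)$. Then $\lambda^*=0.15$, $q^*=(3,-1,-2)$ and $b^*=(40.5,36.5,35.5)$.

Changing $(c_1,d_1)$ to $(0.003,0.114)$ preserves all these values. Yet the best response (3) to $\Sigma_1=0$ changes from $22.5$ to $26.1$. One bid of the original process distinguishes the twins with certainty.

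### B. Impact of the Number of Rounds

For $N=1000$ and $\overline c=2\underline c$, Proposition 2 gives the following upper bounds.

| Rounds $T+1$ | Leakage | Error divided by $\overline s^2R^2$ |
|---|---|---|
| 30 | 0.01 | $1.3\times10^{-3}$ |
| 60 | 0.02 | $9.1\times10^{-10}$ |
| 90 | 0.03 | $6.9\times10^{-16}$ |

## VI. Conclusion

With three or more prosumers who share no secrets, a platform that computes the sharing equilibrium accurately must learn more than the equilibrium shows. For $\epsilon\le\min\{\epsilon_0,1/N\}$, the least additional disclosure is of order $\log(1/\epsilon)/N$ in Kullback–Leibler divergence. Noisy scalar bids attain this order, and neither richer messages nor more rounds can improve it.

## References

[1] Y. Chen, S. Mei, F. Zhou, S. H. Low, W. Wei, and F. Liu, "An energy sharing game with generalized demand bidding: Model and properties," arXiv:1904.07829, 2019.

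[2] Y. Chen, C. Zhao, S. H. Low, and S. Mei, "Approaching prosumer social optimum via energy sharing with proof of convergence," arXiv:2006.10332, 2020.

[3] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," *Proc. ICDCN*, 2015.

[4] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[5] E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi, and J. Ziani, "Differentially private call auctions and market impact," arXiv:2002.05699, 2020.

[6] X. He, A. Machanavajjhala, C. Flynn, and D. Srivastava, "Composing differential privacy and secure computation: A case study on scaling private record linkage," *Proc. ACM CCS*, 2017.

[7] Y. Wang and A. Nedić, "Tailoring gradient methods for differentially private distributed optimization," *IEEE Trans. Autom. Control*, vol. 69, 2024.

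[8] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[9] J. Feigenbaum, A. D. Jaggard, and M. Schapira, "Approximate privacy: Foundations and quantification," *Proc. ACM EC*, 2010.

[10] A. Ada, A. Chattopadhyay, S. Cook, L. Fontes, M. Koucký, and T. Pitassi, "The hardness of being private," *Proc. IEEE CCC*, 2012.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[12] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[13] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

## Appendix A: Proof of Proposition 1

Assume $\rho<\infty$. We use the chain rules, data processing, Pinsker's inequality, $\mathrm{KL}\le\chi^2$, and two further standard bounds [13]. For every kernel $Q_{M|V}$,
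$$\mathsf I(U;M\mid V)\le\mathbb E\,\mathrm{KL}(P_{M|U,V}\|Q_{M|V}).\tag{A.1}$$
For all distributions $P,Q$ and every event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{A.2}$$

### 1) A random market and its twins

Let $X_1,\dots,X_N$ be independent with density $\psi^2$, where $\psi(x)=\sqrt2\sin(\pi x)\mathbf 1_{[0,1]}(x)$. Fix an admissible $D_0$, put $\omega=(\overline d-\underline d)/3$, and take
$$c_j=\overline c,\qquad D_j=D_0,\qquad d_j=\underline d+\omega(1+X_j).$$
Then $\theta_j=\theta_0+\omega X_j$ for a constant $\theta_0$. With $s=1/(2\overline c+\kappa)$ and $\overline X=\sum_jX_j/N$, (2) gives
$$\lambda^*=\theta_0+\omega\overline X,\qquad q_j^*=s\omega(X_j-\overline X).$$
We use the error assumption only on average over this random market.

Fix a prosumer $i$. Let $\eta_0=g/N$, with a constant $g\in(0,1]$ chosen below. For $\eta\in[0,\eta_0]$, put
$$Y=\sum\nolimits_{j\ne i}X_j,\qquad Z=X_i+\eta Y.$$
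Keep $D_i=D_0$ and define new data for prosumer $i$ by
$$2c_i'+\kappa=\frac{(2\overline c+\kappa)(1-\eta)}{1+(N-1)\eta},\qquad\theta_i'=\theta_0+\frac{\omega Z}{1+(N-1)\eta}.$$
Since
$$\theta_i'-\lambda^*=\frac{\omega(1-\eta)(X_i-\overline X)}{1+(N-1)\eta},$$
the new demand line passes through $(\lambda^*,q_i^*)$.

We have $0\le2(\overline c-c_i')\le g(2\overline c+1/|a|)$. Also, $d_i'=\theta_i'-2c_i'D_0$ lies within $2(\overline c-c_i')|D_0|$ of the middle third of $[\underline d,\overline d]$. Choose $g$, independently of $N$, so that the new data are always admissible. The new market is then a twin, and for fixed $\eta$ its $i$th meter depends on $X$ only through $Z$.

Run the protocol on the original random market. Each message depends on $X$ only through its sender's coordinate. By induction, the $X_j$ are independent given $h_t$, and a message changes at most its sender's conditional distribution.

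### 2) An information budget

Set $K=2^{528}$ and $\sigma_l=K^{-l}$. A *level-$l$ cell* is an interval $[k\sigma_l,(k+1)\sigma_l)$ with $k$ an integer. Write $[x]_l$ for the cell containing $x$, and put $W_l=([X_j]_l)_{j\ne i}$.

Let $\eta$ be uniform on $[0,\eta_0]$, independently of the run. For $l\le m$, define
$$\Psi_l^i(h)=\mathbb E_\eta\,\mathsf I_h(X_{-i};Z\mid W_l),\qquad\Phi^i_{l,m}(h)=\mathbb E_\eta\,\mathsf I_h(W_m;Z\mid W_l).$$
Here $\mathsf I_h$ is computed for fixed $\eta$ under the conditional distribution given the history $h$. The chain rule gives $\Psi_l^i=\Phi_{l,m}^i+\Psi_m^i$. It also shows that the nonnegative quantity $\Phi^i$ is additive over adjacent ranges of levels.

**Lemma 1.** There is an absolute constant $C_0$ with the following property. If $0\le l_0\le\dots\le l_\tau$ are integers and each $l_t$ is a function of $h_t$, then
$$\mathbb E\sum_{t=1}^\tau\Phi^i_{l_{t-1},l_t}(h_t)\le\rho+\frac{C_0}N.$$

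*Proof.* Fix $\eta$ and $h=h_{t-1}$, and write $l=l_{t-1}$ and $M=M_t$. If the sender is not meter $i$, then $M$ is independent of $Z$ given $X_{-i}$. Hence
$$\mathsf I_h(X_{-i};Z\mid W_l,M)\le\mathsf I_h(X_{-i},M;Z\mid W_l)=\mathsf I_h(X_{-i};Z\mid W_l).$$
If the sender is meter $i$, the chain rule gives
$$\mathsf I_h(X_{-i};Z\mid W_l,M)\le\mathsf I_h(X_{-i};Z\mid W_l)+\mathsf I_h(X_{-i};M\mid Z,W_l).$$
Apply (A.1) to the last term, with the twin meter's message distribution as $Q$. This is allowed because that distribution depends only on $Z$ and $h$.

The resulting divergences, averaged and summed over $t$, equal the average divergence between the transcripts of the market and its twin. This is at most $\rho$. Using $\Psi^i_{l_{t-1}}=\Phi^i_{l_{t-1},l_t}+\Psi^i_{l_t}$ at each $h_t$ and telescoping, we obtain
$$\mathbb E\sum\nolimits_t\Phi^i_{l_{t-1},l_t}(h_t)\le\rho+\Psi^i_{l_0}(h_0)\le\rho+\mathbb E_\eta\,\mathsf I(X_{-i};Z).$$

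To bound the last term, fix $\eta$ and let $U=\eta(Y-\mathbb EY)$. Then $|U|\le1$, $\mathbb EU^2\le1/N$ and $\mathbb EU^4\le1/N^2$. On $[-1,2]$, consider the probability density
$$\varphi=\frac{\psi^2+1/N}{1+3/N}\ge\frac{\psi^2+1/N}2.$$
Since $\psi$ is bounded and Lipschitz,
$$|\psi^2(x-u)-\varphi(x)|=O\big(|u|\psi(x)+u^2+1/N\big).$$
Thus $\chi^2(\psi^2(\cdot-u)\|\varphi)=O(u^2+Nu^4+1/N)$ for $|u|\le1$. Applying (A.1) to $Z-\eta\mathbb EY=X_i+U$ gives $\mathsf I(X_{-i};Z)=O(1/N)$. ∎

### 3) The level reached by the protocol

Let $v_j=\operatorname{Var}(X_j\mid h_\tau)$. By conditional independence,
$$\mathbb E[(\hat q_j-q_j^*)^2\mid h_\tau]\ge s^2\omega^2(1-1/N)^2v_j\ge s^2\omega^2v_j/4.$$
Let $L$ be the largest integer with $4\epsilon/(s\omega)^2\le\sigma_L^2$. Since $s\ge1/(2\overline c+1/|a|)$,
$$L\ge\frac{\log(1/\epsilon)}{2\log K}-O(1),\qquad\frac1N\sum\nolimits_j\mathbb Ev_j\le\sigma_L^2.\tag{A.3}$$
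We may assume $L\ge1$, since otherwise (4) holds with a large enough $\alpha_2$. Define
$$G_t(m)=\frac1{N\log K}\sum\nolimits_j\mathsf H_{h_t}([X_j]_m)-\frac{3m}4.$$
Put $l_0=0$, and let $l_t$ be the largest minimizer of $G_t$ on $\{l_{t-1},\dots,L\}$. Then
$$G_t(m)\ge G_t(l_t)\qquad(l_t\le m\le L).\tag{A.4}$$
This also holds for $t=0$, because $\psi^2\le2$ implies $\mathsf H([X_j]_m)\ge m\log K-\log2$.

We claim that
$$\mathbb E\,l_\tau\ge L-1.\tag{A.5}$$
Compare the distribution of $[X_j]_L$ with weights $2^{-|k-k_0|}/3$ on the cells, where $k_0$ indexes the cell containing the conditional mean. This gives
$$\mathsf H_{h_\tau}([X_j]_L)\le\log3+(1+\sqrt{v_j}/\sigma_L)\log2.$$
By (A.3), the expected average of these entropies is at most $\log12$. Taking expectations in $-3l_\tau/4\le G_\tau(l_\tau)\le G_\tau(L)$ proves (A.5).

### 4) Every advance uses part of the budget

**Lemma 2.** There is a constant $\gamma>0$ such that, whenever $l_t>l_{t-1}$, at least $N/14$ prosumers $i$ satisfy
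$$\Phi^i_{l_{t-1},\,l_t+2}(h_t)\ge\gamma\,\frac{l_t-l_{t-1}}N.$$

*Proof.* Write $l=l_{t-1}$, $l'=l_t$ and $J=l'-l$. All probabilities are conditional on $h_t$. For $m<m'$, put
$$e_j(m,m')=\frac{\mathsf H([X_j]_{m'}\mid[X_j]_m)}{(m'-m)\log K}\in[0,1].$$
The choice of $l'$ gives
$$\sum\nolimits_je_j(m,l')\le3N/4\qquad(l\le m<l').\tag{A.6}$$
Next apply (A.4) at time $t-1$, and discard the terms of prosumer $i$ and of the last sender. The remaining terms are unchanged at time $t$. So for every $i$,
$$\sum\nolimits_{j\ne i}e_j(l,m)\ge3N/4-2\ge N/12\qquad(l<m\le l').\tag{A.7}$$

We turn these entropy bounds into statements about sets. Fix $m<m'$ and $\nu\in(0,1)$, and let $n=K^{m'-m}$. Call a level-$m'$ cell of positive probability *light* for $X_j$ if its probability, conditional on its level-$m$ cell, is below $n^{-\nu}$. Call it *heavy* otherwise. If $w_j$ is the total probability of the light cells, then
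$$\nu w_j\le e_j(m,m')\le w_j+\nu+1/528.\tag{A.8}$$
For the first inequality, keep only the light cells in the sum defining the entropy. For the second, spend $\log2$ to reveal whether the cell is light. Each level-$m$ cell contains at most $n$ light cells and at most $n^\nu$ heavy ones.

*Sparse sets.* Take levels $m<l'$ as in (A.6), and $\nu=7/8$. By (A.8), the average probability of the heavy cells is at least $1/7$. So for at least $N/14$ prosumers $i$, the union $A$ of the heavy cells satisfies
$$\Pr(X_i\in A)\ge1/14.\tag{A.9}$$
Let $A^+$ be the set of points within $\sigma_{l'}$ of $A$. An interval $S$ of length $|S|\ge\sigma_m$ is within $\sigma_{l'}$ of at most $4|S|/\sigma_m$ level-$m$ cells. Each of them contributes length at most $3n^{7/8}\sigma_{l'}$ to $A^+$. Therefore
$$|A^+\cap S|\le12K^{-(l'-m)/8}|S|.\tag{A.10}$$

*Light sets.* Take levels $l<m$ as in (A.7), and $\nu=1/48$. If $B_j$ is the union of the light cells for $X_j$, then (A.8) gives
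$$\sum\nolimits_{j\ne i}\Pr(X_j\in B_j)\ge N/24.\tag{A.11}$$

Let $\tilde X_{-i}$ be a copy of $X_{-i}$ drawn independently of $X$ given $W_l$, and let $\tilde Y$ be the sum of its coordinates. The differences $X_j-\tilde X_j$ are independent and symmetric. We distinguish two cases.

**Case 1: $J\le200N/g$.** Use the sparse sets with $m=l'-1$ and the light sets with $m=l+1$. Fix $i$ satisfying (A.9). Let $V$ be uniform on $[0,\sigma_{l'}]$ and independent of everything else. Let $\Delta(u)$ be the total variation distance between the distributions of $X_i+V$ and $X_i+V+u$. The function $\Delta$ is even and subadditive, and $\Delta(u)\le|u|/\sigma_{l'}$.

We have $\Pr(X_i+V\in A^+)\ge1/14$. For $v\ge\sigma_{l'-1}$, (A.10) shows that the average of $\Pr(X_i+V+u\in A^+)$ over $u\in[0,v]$ is at most $1/28$. So the average of $\Delta$ on $[0,v]$ is at least $1/28$. For smaller $v$, use $\Delta(ku)\le k\Delta(u)$ with $k=\lceil\sigma_{l'-1}/v\rceil$. Together these give, for all $v>0$,
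$$\frac1v\int_0^v\Delta(u)\,du\ge\frac1{56}\min\{1,v/\sigma_{l'-1}\}.\tag{A.12}$$

Given $X_j$, the event $|X_j-\tilde X_j|\le\sigma_{l+1}$ confines $\tilde X_j$ to three level-$(l+1)$ cells. The light ones among them have conditional probability at most $3K^{-1/48}$ in total. By (A.11),
$$\sum\nolimits_{j\ne i}\Pr(|X_j-\tilde X_j|>\sigma_{l+1})\ge N/24-3N/2048\ge N/25.$$
Hence, with probability at least $1/50$, at least $N/50$ of these differences exceed $\sigma_{l+1}$ in absolute value.

Condition on all the absolute values. The signs are independent and uniform, so the fourth moment of $Y-\tilde Y$ is at most three times its squared variance. By the Paley–Zygmund inequality, $|Y-\tilde Y|$ is at least half the standard deviation with probability at least $3/16$. Thus
$$\Pr\big(|Y-\tilde Y|\ge\sqrt N\sigma_{l+1}/15\big)\ge3/800.$$
Put $\zeta=\eta_0\sqrt N=g/\sqrt N\le1$ and $\gamma_0=10^{-6}$. Averaging over $\eta$ with (A.12) yields
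$$\mathbb E\,\Delta(\eta(Y-\tilde Y))\ge\gamma_0\min\{1,\zeta K^{J-2}\}.\tag{A.13}$$

We now bound the same quantity from above. For fixed $\eta$, let $P_1,P_2,P_3$ be the conditional distributions of $Z+V$ given $X_{-i}$, $W_{l'+2}$ and $W_l$, respectively. Since $X_{-i}$ and $\tilde X_{-i}$ share the same $W_l$, the triangle inequality gives
$$\mathbb E\,\Delta(\eta(Y-\tilde Y))\le2\,\mathbb E\,\mathrm{TV}(P_1,P_2)+2\,\mathbb E\,\mathrm{TV}(P_2,P_3).$$
Let $Y'$ be an independent copy of $Y$ given $W_{l'+2}$. Conditional independence of the coordinates gives $\mathbb E|Y-Y'|\le\sqrt N\sigma_{l'+2}$. By convexity,
$$\mathbb E\,\mathrm{TV}(P_1,P_2)\le\mathbb E\,\Delta(\eta(Y-Y'))\le\zeta K^{-2}.$$
By Pinsker's inequality, Jensen's inequality and data processing,
$$\mathbb E\,\mathrm{TV}(P_2,P_3)\le\sqrt{\Phi^i_{l,l'+2}/2}.$$
The right side of (A.13) is at least $\gamma_0\zeta/K$, so $2\zeta K^{-2}$ is at most half of it. Using $K^{2J-2}\ge J$ and then $J\le200N/g$, we conclude that
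$$\Phi^i_{l,l'+2}\ge\frac{\gamma_0^2}8\min\Big\{1,\frac{g^2K^{2J-4}}N\Big\}\ge\frac{\gamma_0^2g^2}{8K^2}\min\Big\{1,\frac JN\Big\}\ge\gamma\frac JN,$$
where $\gamma=\gamma_0^2g^3/(1600K^2)$.

**Case 2: $J>200N/g$.** Put $k=\lfloor J/3\rfloor\ge J/4$ and $n=K^k$, so that $\eta_0n\ge1$. Use the sparse sets with $m=l'-k$ and the light sets with $m=l+k$. Fix $i$ satisfying (A.9). By (A.11), some $j\ne i$ has $\Pr(X_j\in B_j)\ge1/24$.

Let $Y^\circ$ be the sum of the left endpoints of the cells in $W_{l'}$. Then $0\le\eta(Y-Y^\circ)\le\sigma_{l'}$. For fixed $\eta$, the event
$$E=\{X_j\in B_j,\ Z-\eta Y^\circ\in A^+\}$$
is determined by $(W_{l'},Z)$. It contains $\{X_j\in B_j,\ X_i\in A\}$, so its probability is at least $1/336$.

Define $\tilde W_{l'}$ and $\tilde Y^\circ$ from $\tilde X_{-i}$ in the same way. Then $\mathsf I(W_{l'};Z\mid W_l)$ is the divergence of the distribution of $(W_{l'},Z)$ from that of $(\tilde W_{l'},Z)$. For the second pair, $E$ becomes
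$$\tilde E=\{\tilde X_j\in B_j,\ X_i+\eta(Y-\tilde Y^\circ)\in A^+\}.$$
We bound its probability, averaged over $\eta$, in two parts.

- Given all variables except $\tilde X_j$, the condition $|Y-\tilde Y^\circ|\le\sigma_{l+k}$ confines $\tilde X_j$ to three level-$(l+k)$ cells. So this condition and $\tilde X_j\in B_j$ hold together with probability at most $3n^{-1/48}$.
- If $|Y-\tilde Y^\circ|>\sigma_{l+k}$, then as $\eta$ varies, $X_i+\eta(Y-\tilde Y^\circ)$ is uniform on an interval of length at least $\eta_0\sigma_{l+k}\ge\eta_0n\sigma_{l'-k}\ge\sigma_{l'-k}$. By (A.10), it lies in $A^+$ with probability at most $12n^{-1/8}$.

Thus $\mathbb E_\eta\Pr(\tilde E)\le15n^{-1/48}=15\cdot2^{-11k}$. By (A.2) and Jensen's inequality,
$$\Phi^i_{l,l'+2}\ge\Phi^i_{l,l'}\ge\frac{11k\log2-\log15}{336}-\log2\ge\frac J{200}-1.$$
Since $J>600$, this is at least $J/400\ge\gamma J/N$. ∎

### 5) Summation

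If $l'>l$, the ranges $[l+u,l'+u]$ for $u=0,1,2$ cover $[l,l'+2]$. Hence
$$\Phi^i_{l,l'+2}\le\sum_{u=0}^2\Phi^i_{l+u,\,l'+u}.$$
Apply Lemma 1 to the three sequences $(l_t+u)_t$ and sum over $i$. By Lemma 2 and (A.5),
$$3(N\rho+C_0)\ge\frac N{14}\cdot\frac\gamma N\,\mathbb E\,l_\tau\ge\frac\gamma{14}(L-1).$$
Together with (A.3), this proves (4). ∎

## Appendix B: Proof of Proposition 2

Balance of energy and payments follows from (1). Let $\delta_t=\lambda^t-\lambda^*$. By (2),
$$y_i^t=q_i^*-s_i\delta_t+\xi_i^t,\qquad\delta_{t+1}=\Big(1-\frac{\sum_is_i}{N\overline s}\Big)\delta_t+\frac{\sum_i\xi_i^t}{N\overline s}.\tag{B.1}$$
Every $s_i$ lies in $[(1-r)\overline s,\overline s]$, so
$$\mathbb E\delta_{t+1}^2\le r^2\,\mathbb E\delta_t^2+R^2(1-\vartheta)\vartheta^t.$$
Since $|\delta_0|\le R$ and $r^2+1-\vartheta=\vartheta$, induction gives $\mathbb E\delta_t^2\le R^2\vartheta^t$.

The output $\hat q$ is the orthogonal projection of $(y_i^T)_i$ onto the vectors with zero sum, and $q^*$ is such a vector. Therefore the error is at most
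$$\overline s^2R^2\vartheta^T\big(1+N(1-\vartheta)\big)\le N\overline s^2R^2\vartheta^T,$$
where we used $1-\vartheta\le1/2$.

Now take twins that differ in prosumer $i$, and fix the history before round $t$. They have the same $q_i^*$ and the same $\delta_t$. By (B.1), the two distributions of $b_i^t$ are Gaussians with equal variances and with means that differ by $|s_i-s_i'||\delta_t|\le r\overline s|\delta_t|$. All other messages have identical conditional distributions. The chain rule gives
$$\mathrm{KL}(P\|P')\le\sum_{t=0}^T\frac{r^2\overline s^2\,\mathbb E\delta_t^2}{2N\overline s^2R^2(1-\vartheta)\vartheta^t}\le\frac{r^2}{1-r^2}\cdot\frac{T+1}N.$$
This proves (5). ∎

## Appendix C: Proof of Proposition 3

1) For $\epsilon\le1$, Proposition 2 reaches error $\epsilon$ with $T+1=O(\log(N/\epsilon))$. If $\epsilon\le1/N$, then $\log(N/\epsilon)\le2\log(1/\epsilon)$. For the lower bound, choose $\epsilon_0$ with $\alpha_1\log(1/\epsilon_0)\ge2\alpha_2$ and apply (4).

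2) Clip the outputs to a bounded interval containing all possible equilibrium trades. By bounded convergence, their error averaged over the random market of Appendix A tends to zero. That appendix uses only this average, so the leakage of the first $\tau$ messages tends to infinity with $\tau$. By data processing, the full sequence has infinite leakage.

3) The marginal disutilities at $\overline q$ have a common value $\overline\lambda$. Hence every balanced $\hat q$ satisfies
$$\sum\nolimits_i\big[f_i(D_i-\hat q_i)-f_i(D_i-\overline q_i)\big]=\sum\nolimits_ic_i(\hat q_i-\overline q_i)^2.\tag{C.1}$$
In the random market of Appendix A, $q^*=2\overline cs\,\overline q$ and $2\overline cs\le1$. If the excess cost is at most $\beta/N$, then $2\overline cs\,\hat q$ has average error at most $\beta/(\overline cN)$. Appendix A gives $\rho=\Omega((\log N)/N)$.

For the upper bound, the equilibrium and optimality conditions give
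$$2c_i(\overline q_i-q_i^*)=\lambda^*-\overline\lambda+\kappa q_i^*.$$
Multiply by $\overline q_i-q_i^*$, sum over $i$, and apply the Cauchy–Schwarz inequality. This yields $2\underline c\|\overline q-q^*\|_2\le\kappa\|q^*\|_2=O(N^{-1/2})$. By (C.1), a balanced protocol with error at most $\epsilon$ has excess cost at most $2\overline c\epsilon+O(N^{-2})$. For large $N$, Proposition 2 with $\epsilon=\beta/(4\overline cN)$ therefore meets the target with leakage $O((\log N)/N)$. ∎
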